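\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\sat}{\operatorname{sat}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}

\title[Global saturated stabilization of the Cahn--Hilliard equation]{Global stabilization of the Neumann Cahn--Hilliard equation with arbitrarily small saturated controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

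\begin{document}

\begin{abstract}
Guzm\'an, Labra and Parada stabilized the Cahn--Hilliard and Kuramoto--Sivashinsky equations locally by saturated controls, assuming that the unstable modes are stabilizable. For the Cahn--Hilliard equation with Neumann conditions and internal controls, in dimension at most three, we show that the same assumption gives \emph{global} stabilization for \emph{every} saturation level. The feedback is time-periodic and switches at most once. Solutions decay exponentially in $H^2$ after a delay that depends on the initial state only through its mass and is optimal up to an additive constant. The proof combines a contraction at large mass with the Borsuk--Ulam theorem. With hinged conditions we obtain global stabilization for large saturation levels, under a further condition on the actuators. For all the other nonlinearities and boundary conditions of that work, global stabilization with small controls fails for an interval of values of the anti-diffusion parameter.
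\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the stabilization of the Cahn--Hilliard (CH) equation by finitely many actuators of limited amplitude. The equation models phase separation in a binary mixture \cite{CH}. When the homogeneous state is unstable, typical solutions leave it and settle near phase-separated equilibria. We ask whether weak actuators can bring every solution back.

Let $\lambda>0$ be the anti-diffusion parameter, $\ell>0$ the saturation level, and $\sat(s)=\max\{-\ell,\min\{s,\ell\}\}$. Guzm\'an, Labra and Parada \cite{GLP} studied the system
\begin{equation}\label{eq:general}
\partial_ty+\partial_x^4y+\lambda\partial_x^2y+\delta y\partial_xy-\nu\partial_x^2(y^3)=\sum_{k=1}^mb_k(x)\sat(u_k(t)),\qquad x\in(0,L),
\end{equation}
with $b_k\in L^2(0,L)$. It contains the CH equation ($\delta=0$) and the Kuramoto--Sivashinsky (KS) equation ($\nu=0$). At $x=0$ and $x=L$ they impose clamped, hinged or Neumann conditions, that is, respectively,
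\begin{subequations}\label{eq:bc}
\begin{align}
&y=\partial_xy=0,\label{eq:clamped}\\
&y=\partial_x^2y=0,\label{eq:hinged}\\
&\partial_xy=\partial_x^3y=0.\label{eq:neumann}
\end{align}
\end{subequations}
The last choice is the usual one for the CH equation. We treat that equation on a smooth, bounded, connected open set $\Omega\subset\R^d$, $d\le3$, with $\nu>0$ and $b_k\in L^2(\Omega)$:
\begin{equation}\label{eq:CH}
\begin{cases}
\partial_ty+\Delta^2y+\lambda\Delta y-\nu\Delta(y^3)=\displaystyle\sum_{k=1}^mb_k(x)\sat(u_k(t)),&t>0,\ x\in\Omega,\\
\partial_{\mathbf n}y=\partial_{\mathbf n}\Delta y=0,&t>0,\ x\in\partial\Omega,\\
y(0,x)=y_0(x),&x\in\Omega.
\end{cases}
\end{equation}

The main result of \cite{GLP}, Theorem 4.2 there, assumes that the finite-dimensional system formed by the unstable modes is stabilizable. It gives exponential decay in $H^2$ for \eqref{eq:general}, under a saturated linear feedback, when $y_0$ is small in $H^2$. The design follows that of Mironchenko, Prieur and Wirth \cite{MPW} for linear reaction--diffusion equations. For an exponentially unstable linear equation, bounded controls cannot give a global result.

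Without input constraints, local stabilization and local controllability of CH models were proved in \cite{BCGM} and \cite{G}. Semiglobal stabilization to trajectories was obtained in \cite{AFR} for CH systems, with a number of actuators that depends on the size of the data; see \cite{RS} for the KS equation. On the torus, Hern\'andez-Santamar\'ia, Majumdar and de Teresa \cite{HMT} proved small-time global approximate controllability of the CH equation by large controls acting on $2d+1$ Fourier modes. They deduced global null controllability with the help of an additional localized control. The closest global result with saturation that we know is that of Azmi, Kunisch and Rodrigues \cite{AKR} for the second-order Schl\"ogl equation. It requires sufficiently many actuators, spread over the domain, and a sufficiently large saturation level.

Our main contribution, Theorem \ref{th:main}, removes the smallness condition of \cite{GLP} for system \eqref{eq:CH}. It keeps the same actuators, the same stabilizability assumption and an arbitrary $\ell>0$. The feedback equals that of \cite{GLP} in an $L^2$-neighborhood of the origin. Outside this neighborhood it compares the mean of the state with a periodic signal. The key step, Theorem \ref{th:steer}, only needs one actuator with nonzero mean. It provides a single open-loop control, bounded by $\ell$, that sends all states of zero mean into a prescribed $L^2$-neighborhood of the origin.

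The idea is as follows. A small control can change the mass by any amount, given enough time, and at large mass the equation forgets its initial state. The difficulty is to return from there to the unstable state $0$. We build a sphere of controls, each of which erases the initial state up to a small error. Since the equation is odd, the Borsuk--Ulam theorem shows that one of them ends near $0$.

Leaving an equilibrium in order to come back to it is in the spirit of Coron's return method \cite{Coron}. Oddness was used for local controllability in finite dimension by Brunovsk\'y \cite{Bru}. Combining a local and a global controller is a classical device \cite{Prieur}, and our a priori estimates are of a standard type \cite{Temam}. We have not found the sphere construction in the literature.

We also examine the limits of the result. For the hinged CH equation it holds when $\ell$ is large, under an extra condition that is met if one actuator is nonnegative and nonzero (Theorem \ref{th:hinged}). Among the systems \eqref{eq:general}--\eqref{eq:bc} with $\nu\ge0$, the Neumann CH equation is the only one for which it can hold for all $\lambda$ and $\ell$ (Theorem \ref{th:negative} and Remark \ref{rem:delay}). In particular, it fails for the KS equation. Finally, with one actuator and $\lambda>\pi^2/L^2$, neither the feedback of \cite{GLP} nor any continuous stationary modification of it away from the origin is global for the Neumann CH equation (Proposition \ref{prop:static}).

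Section \ref{sec:pre} contains the notation and the topological lemma. Section \ref{sec:main} proves the main theorem, Section \ref{sec:hinged} treats hinged conditions, and Section \ref{sec:obs} proves the obstructions. Section \ref{sec:concl} lists open questions. The a priori estimates are proved in Appendix \ref{app}.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$. Let $\Lambda=-\Delta$ with Neumann conditions, and let $\bar y$ be the mean of $y$ over $\Omega$. In the \emph{hinged case} $y=\Delta y=0$, which is only used in Section \ref{sec:hinged}, $\Lambda$ carries Dirichlet conditions and we set $\bar y:=0$ for every $y$.

Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $\Lambda$, let $(e_j)$ be an orthonormal basis of eigenfunctions, and let $\mu_*$ be the least positive eigenvalue. For $j\ge1$ put $y_j=\langle y,e_j\rangle$, and define
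\[
X^s=D\big((1+\Lambda)^{s/2}\big),\qquad \|y\|_s^2=\sum_{j\ge1}(1+\mu_j)^sy_j^2 .
\]
For $s=1,2,4$, this norm is equivalent on $X^s$ to the $H^s$ norm. In the Neumann case, $X^2=\{y\in H^2(\Omega):\partial_{\mathbf n}y=0\}$. Since $d\le3$, the map $y\mapsto y^3$ sends $X^2$ into itself and is Lipschitz on bounded sets. Agmon's inequality and the Gagliardo--Nirenberg inequality $\|\nabla y\|_{L^4}^2\le C\|y\|_{L^\infty}\|y\|_{H^2}$ give
\begin{equation}\label{eq:agmon}
\|y\|_{L^\infty}^2\le C\|y\|_1\|y\|_2,\qquad \|\Lambda(y^3)\|\le C\|y\|_{L^\infty}^2\|y\|_2,\qquad y\in X^2 .
\end{equation}
For $w\in X^2$ with $\bar w=0$, set $|w|_*^2=\langle\Lambda^{-1}w,w\rangle$. Expanding in the basis $(e_j)$ gives
\begin{equation}\label{eq:interp}
\mu_*^2|w|_*^2\le\mu_*\|w\|^2\le\|\nabla w\|^2,\qquad \|w\|\le|w|_*^{2/3}\|\Lambda w\|^{1/3}.
\end{equation}
We also use the elementary inequality
\begin{equation}\label{eq:cubic}
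(p^3-q^3)(p-q)\ge\tfrac34q^2(p-q)^2,\qquad p,q\in\R,
\end{equation}
and the uniform Gronwall lemma \cite[Chapter III, Lemma 1.1]{Temam}.

\begin{lemma}\label{lem:gronwall}
Let $\psi\ge0$ be absolutely continuous on $[t,t+s]$, and suppose $\psi'\le g_1\psi+g_2$ with $g_1,g_2\ge0$ integrable. Then
\[
\psi(t+s)\le\Big(\frac1s\int_t^{t+s}\psi+\int_t^{t+s}g_2\Big)\exp\Big(\int_t^{t+s}g_1\Big).
\]
\end{lemma}

The Borsuk--Ulam theorem \cite{Borsuk} states that a continuous odd map from the sphere $S^N$ to $\R^N$ has a zero. By radial projection, $S^N$ may be replaced by the boundary of the cube $[-1,1]^{N+1}$. The following consequence is the basis of the paper.

\begin{lemma}\label{lem:BU}
Let $\cB$ be a compact subset of a real Hilbert space, with $0\in\cB$ and $\cB=-\cB$. Let $\mathcal F$ be a family of continuous maps $\Phi:[-1,1]\times\cB\to\cB$, written $(\theta,y)\mapsto\Phi^\theta(y)$, such that
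\begin{enumerate}
\item[(a)] $\Phi^{-\theta}(-y)=-\Phi^\theta(y)$ for all $\Phi\in\mathcal F$, $\theta\in[-1,1]$ and $y\in\cB$;
\item[(b)] $\inf_{\Phi\in\mathcal F}\diam\Phi^1(\cB)=0$.
\end{enumerate}
Then for every $\eps>0$ there are $\Phi_0,\dots,\Phi_N\in\mathcal F$ and $\theta_0,\dots,\theta_N\in[-1,1]$ such that
\[
\|\Phi_0^{\theta_0}\circ\cdots\circ\Phi_N^{\theta_N}(y)\|\le\eps\qquad\text{for all }y\in\cB .
\]
\end{lemma}

\begin{proof}
By compactness, there is an orthogonal projection $\Pi$ of finite rank $N$ such that $\|y-\Pi y\|\le\eps/2$ on $\cB$. By (a), the sets $\Phi^{-1}(\cB)$ and $\Phi^1(\cB)$, which correspond to $\theta=-1$ and $\theta=1$, have the same diameter.

Choose $\Phi_0$ with $\diam\Phi_0^1(\cB)\le\eps/2$. Suppose that $\Phi_0,\dots,\Phi_{i-1}$ have been chosen, where $1\le i\le N$. The map
\[
(\theta_0,\dots,\theta_{i-1},y)\mapsto\Phi_0^{\theta_0}\circ\cdots\circ\Phi_{i-1}^{\theta_{i-1}}(y)
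\]
is uniformly continuous on the compact set $[-1,1]^i\times\cB$. Hence there is $\eta_i>0$ such that, for all $\theta_0,\dots,\theta_{i-1}$, this composition sends sets of diameter at most $\eta_i$ to sets of diameter at most $\eps/2$. Choose $\Phi_i$ with $\diam\Phi_i^1(\cB)\le\eta_i$.

For $\theta\in\partial[-1,1]^{N+1}$ put $\Psi_\theta=\Phi_0^{\theta_0}\circ\cdots\circ\Phi_N^{\theta_N}$. At least one coordinate $\theta_i$ equals $\pm1$, so $\diam\Psi_\theta(\cB)\le\eps/2$. The map $\theta\mapsto\Pi\Psi_\theta(0)$ is continuous, and it is odd by (a). It therefore vanishes at some $\theta\in\partial[-1,1]^{N+1}$. For this $\theta$ we have $\|\Psi_\theta(0)\|\le\eps/2$, and thus $\|\Psi_\theta(y)\|\le\eps$ for all $y\in\cB$.
\end{proof}

\section{Global internal stabilization with saturated control}\label{sec:main}

The operator $-\Lambda^2+\lambda\Lambda$ has the eigenvalues $\sigma_j=\mu_j(\lambda-\mu_j)$. The nonnegative ones are $\sigma_1,\dots,\sigma_n$, where $n$ is the number of indices with $\mu_j\le\lambda$. As in \cite{GLP}, put
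\[
z=(y_1,\dots,y_n)^\top,\qquad \bA=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad \bB=\big(\langle b_k,e_j\rangle\big)_{j\le n,\,k\le m}.
\]
Our only hypothesis on the actuators is Assumption 1 of \cite{GLP}.

\begin{assumption}\label{ass}
There is $\bK\in\R^{m\times n}$ such that $\bA+\bB\bK$ is Hurwitz.
\end{assumption}

For instance, it holds with $m=1$ if $\sigma_1,\dots,\sigma_n$ are distinct and $\langle b_1,e_j\rangle\ne0$ for $j\le n$. With the convention $\sgn0=0$, define
\begin{equation}\label{eq:beta}
\alpha_k=\sgn\bar b_k,\qquad b=\sum_{k=1}^m\alpha_kb_k,\qquad \beta=\bar b=\sum_{k=1}^m|\bar b_k| .
\end{equation}
Assumption \ref{ass} implies $\beta>0$. Indeed, $\sigma_1=0$ and $e_1$ is constant, so the first row of $\bA+\bB\bK$ vanishes if $\beta=0$.

Given a symmetric positive definite matrix $\bP$, a number $\rho>0$ and a function $r:[0,\infty)\to\R$, we set
\[
V(y)=z^\top\bP z+\|y\|^2
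\]
and consider the feedback law
\begin{equation}\label{eq:feedback}
u_k(t)=\begin{cases}
(\bK z(t))_k,&\text{if }V(y(t))\le\rho,\\[1ex]
\alpha_k\big(r(t)-\bar y(t)\big),&\text{if }V(y(t))>\rho.
\end{cases}
\end{equation}
We call the two lines the \emph{inner law} and the \emph{outer law}. Solutions are always understood in the class
\[
L^2(0,T;X^4)\cap H^1(0,T;L^2(\Omega))\subset C([0,T];X^2)
\]
for each finite $T$ in their interval of definition. The equation and the feedback law must hold for almost every $t$.

\begin{theorem}\label{th:main}
Let $d\le3$, let $\lambda,\nu,\ell>0$ be arbitrary, and let $\bK$ be as in Assumption \ref{ass}. There exist $\bP$, $\rho$, a bounded, periodic, piecewise affine function $r$, and constants $a,C,T_*>0$ with the following properties. Let $y_0\in X^2$ and put $t_0=|\bar y_0|/(\beta\ell)$.
\begin{enumerate}
\item[(i)] The closed-loop system \eqref{eq:CH}, \eqref{eq:feedback} has a solution on $[0,\infty)$. Every such solution has a switching time $\tau\le t_0+T_*$: it follows the outer law for almost every $t<\tau$ and the inner law for $t>\tau$. Exactly one solution switches at the first time when $V(y(t))\le\rho$.
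\item[(ii)] Every solution satisfies
\[
\|y(t)\|_{H^2(\Omega)}\le Ce^{-a(t-t_0)}\min\{1,\|y_0\|_{L^2(\Omega)}\},\qquad t\ge t_0+T_* .
\]
\item[(iii)] For each $R>0$ there is $C_R$ such that every solution with $\|y_0\|_{H^2(\Omega)}\le R$ satisfies
\[
\|y(t)\|_{H^2(\Omega)}\le C_Re^{-at}\|y_0\|_{H^2(\Omega)},\qquad t\ge0 .
\]
\end{enumerate}
\end{theorem}

The feedback and the rate $a$ do not depend on $y_0$ or $R$. For $d=1$, the estimate of \cite[Theorem 4.2]{GLP} for this equation is (iii) with $R$ small.

\begin{remark}\label{rem:delay}
For any input, integrating \eqref{eq:CH} over $\Omega$ gives $|\bar y(t)|\ge|\bar y_0|-\beta\ell t$. So the delay $t_0$ in (ii) is optimal up to an additive constant, and $C_R$ cannot be independent of $R$. The cubic term is also essential. For the linear equation, with any of the boundary conditions, a mode with eigenvalue $\sigma_j>0$ and $\sigma_j|y_j(0)|>\ell\sum_k|\langle b_k,e_j\rangle|$ diverges under every input.
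\end{remark}

The proof occupies the next four subsections. The first two also apply in the hinged case.

\subsection{Well-posedness and a priori estimates}\label{sec:wp}
Consider the equation
\begin{equation}\label{eq:f}
\partial_ty+\Lambda(\Lambda y-\lambda y+\nu y^3)=f .
\end{equation}
The following estimates are proved in Appendix \ref{app}.

\begin{proposition}\label{prop:apriori}
For each $R>0$ there is a constant $C(R)$, independent of $T$, with the following property. Let $y$ solve \eqref{eq:f} on $[0,T]$, with $|\bar y(t)|\le R$ and $\|f(t)\|\le R$ almost everywhere. Then:
\begin{enumerate}
\item[(a)] $\|y(t)\|_2\le C(R)$ for $1\le t\le T$, whatever the initial state;
\item[(b)] $\|y(t)\|_2\le C(R)$ for $0\le t\le T$, if $\|y(0)\|_2\le R$.
\end{enumerate}
Moreover, every solution of \eqref{eq:f} satisfies
\begin{equation}\label{eq:H2}
\frac{d}{dt}\|y\|_2^2\le C\big(1+\|y\|_1^2\|y\|_2^2\big)\|y\|_2^2+C\|f\|^2 .
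\end{equation}
\end{proposition}

\begin{proposition}\label{prop:wp}
Let $F:[0,\infty)\times L^2(\Omega)\to L^2(\Omega)$ be bounded, measurable in $t$, and Lipschitz in $y$ uniformly in $t$. For each $y_0\in X^2$, equation \eqref{eq:f} with $f=F(t,y)$ has a unique solution on $[0,\infty)$ with $y(0)=y_0$.

If $y,\tilde y$ solve \eqref{eq:f} on $[0,T]$ with sources $f,\tilde f$, and both are bounded by $R$ in $X^2$, then
\begin{equation}\label{eq:diff}
\|y(t)-\tilde y(t)\|^2\le e^{C_Rt}\Big(\|y(0)-\tilde y(0)\|^2+\int_0^t\|f-\tilde f\|^2\Big),\qquad 0\le t\le T.
\end{equation}
\end{proposition}

\begin{proof}
The equation $\partial_ty+\Lambda^2y=h$ is well posed in our class for $y_0\in X^2$ and $h\in L^2(0,T;L^2(\Omega))$, with constants uniform in $T\le1$. The map $y\mapsto\lambda\Lambda y-\nu\Lambda(y^3)+F(t,y)$ is Lipschitz from bounded subsets of $C([0,T];X^2)$ into $L^2(0,T;L^2(\Omega))$, with constant $O(\sqrt T)$. As in \cite[Section 3.1]{GLP}, the contraction principle gives a unique solution for a time that depends only on a bound for $\|y_0\|_2$. Since $\bar y'=\bar f$ is bounded, Proposition \ref{prop:apriori}(b) excludes blow-up in finite time.

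The difference $w=y-\tilde y$ satisfies
\[
\frac12\frac d{dt}\|w\|^2+\|\Lambda w\|^2=\langle\lambda w-\nu(y^3-\tilde y^3),\Lambda w\rangle+\langle f-\tilde f,w\rangle ,
\]
and $\|y^3-\tilde y^3\|\le C_R\|w\|$. Young's and Gronwall's inequalities give \eqref{eq:diff}.
\end{proof}

In particular, each of the two laws in \eqref{eq:feedback}, used alone, defines a globally well-posed system.

\subsection{Local exponential stability}\label{sec:local}
We use the modal design of \cite{MPW,GLP}, with a Lyapunov function that only requires smallness in $L^2$.

\begin{lemma}\label{lem:local}
Let $\bK$ be as in Assumption \ref{ass}. There are a symmetric positive definite $\bP$ and constants $\rho,c_0,a>0$ such that, along any solution of \eqref{eq:CH},
\begin{equation}\label{eq:lyap}
\frac d{dt}V(y)\le-c_0\|y\|_2^2\le-2aV(y)
\end{equation}
at almost every time at which $V(y)\le2\rho$ and $u=\bK z$.
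\end{lemma}

\begin{proof}
We require $\|\bK\|\sqrt{2\rho}\le\ell$. Since $|z|^2\le\|y\|^2\le V(y)$, the saturation is then inactive at the times considered, and the source satisfies $\|f\|\le C|z|$.

We have $\sigma_j<0$ for $j>n$ and $\sigma_j/(1+\mu_j)^2\to-1$. Hence $\sum_j\sigma_jy_j^2\le-2c_0\|y\|_2^2+C|z|^2$ for some $c_0>0$. Testing the equation with $y$ gives
\[
\frac d{dt}\|y\|^2=2\sum_j\sigma_jy_j^2-6\nu\int_\Omega y^2|\nabla y|^2+2\langle f,y\rangle\le-2c_0\|y\|_2^2+\gamma|z|^2,
\]
where $\gamma>0$ does not depend on $\bP$ or $\rho$. Let $\bP$ be the positive definite solution of
\[
(\bA+\bB\bK)^\top\bP+\bP(\bA+\bB\bK)=-\gamma\mathbf I_n .
\]
The first $n$ modes satisfy $\dot z=(\bA+\bB\bK)z+\mathbf F$, where $\mathbf F_j=-\nu\mu_j\langle y^3,e_j\rangle$. Since $|\mathbf F|\le C\|y\|_{L^\infty}^2\|y\|\le C\|y\|_2^2\|y\|$, we obtain
\[
\frac d{dt}V(y)\le-2c_0\|y\|_2^2+2z^\top\bP\mathbf F\le-\big(2c_0-C_1V(y)\big)\|y\|_2^2 .
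\]
Decrease $\rho$ so that $2\rho C_1\le c_0$, and take $2a=c_0/(1+\|\bP\|)$.
\end{proof}

\subsection{Reaching a neighborhood of the origin}\label{sec:steer}
The next result does not use Assumption \ref{ass}.

\begin{theorem}\label{th:steer}
Let $d\le 3$ and $\lambda,\nu,\ell>0$, and suppose that $\beta>0$. For every $\eps>0$ there are $T_1>0$ and a piecewise constant function $v:[0,T_1]\to[-\ell,\ell]$ such that the solution of \eqref{eq:CH} with $u_k=\alpha_kv$ satisfies
\[
\|y(T_1)\|\le\eps\qquad\text{for every }y_0\in X^2\text{ with }\bar y_0=0 .
\]
\end{theorem}

\begin{proof}
For such inputs the source is $f=bv$, and $\bar y'=\beta v$. Put
\[
M=\sqrt{\frac{4\lambda}{3\nu}},\qquad h=\frac M{\beta\ell}.
\]
For $s\ge1$ and $\theta\in[-1,1]$, consider the control
\[
v_{s,\theta}(t)=\begin{cases}
\theta\ell,&0\le t<h,\\
0,&h\le t<h+s,\\
-\theta\ell,&h+s\le t\le2h+s.
\end{cases}
\]
It takes the mean from $0$ to $\theta M$, holds it there for a time $s$, and brings it back to $0$. For $y_0\in X^2$ of zero mean, let $\Phi_s^\theta(y_0)=y(2h+s)$. By Proposition \ref{prop:apriori}(a), there is $C_0$, independent of $s$, $\theta$ and $y_0$, such that
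\begin{equation}\label{eq:absorb}
\Phi_s^\theta(y_0)\in\cB:=\{w\in X^2:\ \bar w=0,\ \|w\|_2\le C_0\}.
\end{equation}
The set $\cB$ is compact in $L^2(\Omega)$, symmetric, and contains $0$. We check the hypotheses of Lemma \ref{lem:BU} for the family $(\Phi_s)_{s\ge1}$.

By Proposition \ref{prop:apriori}(b), the trajectories issued from $\cB$ are bounded in $X^2$, uniformly in $s$ and $\theta$. Thus \eqref{eq:diff} shows that $\Phi_s$ is continuous on $[-1,1]\times\cB$ for the $L^2$ topology. Property (a) follows from uniqueness and the invariance of \eqref{eq:f} under $(y,f)\mapsto(-y,-f)$.

To prove (b), take $\theta=1$ and $y_0\in\cB$. On $[h,h+s]$, the function $w=y-M$ has zero mean and solves
\[
\partial_tw+\Lambda\big(\Lambda w-\lambda w+\nu(y^3-M^3)\big)=0 .
\]
We test with $\Lambda^{-1}w$ and use \eqref{eq:cubic}, the choice of $M$, and \eqref{eq:interp}:
\[
\frac12\frac d{dt}|w|_*^2=-\|\nabla w\|^2+\lambda\|w\|^2-\nu\int_\Omega(y^3-M^3)w\le-\|\nabla w\|^2\le-\mu_*^2|w|_*^2 .
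\]
The uniform $X^2$ bound and \eqref{eq:interp} now give $\|y(h+s)-M\|\le Ce^{-2\mu_*^2s/3}$, with $C$ independent of $s$ and $y_0$. Apply \eqref{eq:diff} to two such trajectories on the last interval, whose length $h$ does not depend on $s$. This yields
\[
\diam\Phi_s^1(\cB)\le Ce^{-2\mu_*^2s/3},
\]
which proves (b).

Lemma \ref{lem:BU} gives a finite concatenation of controls $v_{s,\theta}$ that sends $\cB$ into the closed $L^2$ ball of radius $\eps$. We let $v$ be this concatenation preceded by $v_{1,0}$. By \eqref{eq:absorb}, this first piece sends every state of zero mean into $\cB$.
\end{proof}

\begin{remark}
It follows that every state of $X^2$ can be steered arbitrarily close to $0$ in $L^2$ by the saturated controls if and only if some $b_k$ has nonzero mean. If $\beta>0$, one first brings the mean to zero in time $t_0$. If $\beta=0$, the mean is conserved.
\end{remark}

\subsection{Global exponential stability}\label{sec:global}
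Fix $\bP$ and $\rho$ as in Lemma \ref{lem:local}. We first construct the signal $r$.

\begin{lemma}\label{lem:outer}
There is a bounded, piecewise affine function $r$, periodic with some period $T$, with the following property. For every $y_0\in X^2$, the solution of \eqref{eq:CH} under the outer law alone satisfies $V(y(t))<\rho$ at some time $t\le t_0+2T$.
\end{lemma}

\begin{proof}
Choose $\eps>0$ such that $V(w)<\rho$ whenever $\|w\|\le2\eps$. Let $v$ and $T_1$ be given by Theorem \ref{th:steer}, and put $q(s)=\beta\int_0^sv$. For $T_0\ge1$, to be chosen below, let $T=T_0+T_1$ and define the $T$-periodic function $r$ by
\[
r(t)=0\quad(0\le t<T_0),\qquad r(T_0+s)=q(s)+v(s)\quad(0\le s<T_1).
\]
The number $R_0=\ell+\sup|r|$ does not depend on $T_0$. Under the outer law,
\[
f=b\sat(r-\bar y),\qquad \bar y'=\beta\sat(r-\bar y).
\]
While $|\bar y|\ge R_0$, the quantity $|\bar y|$ decreases at speed $\beta\ell$. Hence $|\bar y(t)|\le R_0$ for all $t\ge t_0$.

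Let $j$ be the integer with $jT\in[t_0,t_0+T)$, and put $t_1=jT+T_0$. On $[jT,t_1]$ we have $\bar y'=-\beta\sat(\bar y)$ and $|\sat(\bar y)|\ge\ell|\bar y|/R_0$. Therefore
\[
|\bar y(t_1)|\le\eta:=R_0e^{-\beta\ell T_0/R_0}.
\]
For $s\in[0,T_1]$, the error $\zeta(s)=\bar y(t_1+s)-q(s)$ satisfies
\[
\zeta'=\beta\big(\sat(v-\zeta)-\sat(v)\big),
\]
because $|v|\le\ell$. Since $\sat$ is nondecreasing, $\zeta\zeta'\le0$, and so $|\zeta|\le\eta$. Consequently $\|f(t_1+s)-bv(s)\|\le\|b\|\eta$.

Let $\tilde y$ solve \eqref{eq:f} on $[0,T_1]$ with source $bv$ and initial state $y(t_1)-\bar y(t_1)$. Theorem \ref{th:steer} gives $\|\tilde y(T_1)\|\le\eps$. Proposition \ref{prop:apriori}(a), applied from time $jT$, bounds $y$ in $X^2$ on $[t_1,t_1+T_1]$. Part (b) then bounds $\tilde y$. Both bounds are independent of $T_0$ and $y_0$. By \eqref{eq:diff},
\[
\|y(t_1+T_1)-\tilde y(T_1)\|\le C_2\eta,
\]
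with $C_2$ independent of $T_0$ and $y_0$. Choose $T_0$ so large that $C_2\eta\le\eps$. Then $V(y)<\rho$ at the time $t_1+T_1=(j+1)T\le t_0+2T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Take $r$ from Lemma \ref{lem:outer} and set $T_*=2T+2$.

(i) Use the outer law until the first time at which $V(y)\le\rho$. This time is finite by Lemma \ref{lem:outer}. From then on use the inner law, under which $V(y)<\rho$ at all later times, by Lemma \ref{lem:local}. This defines a solution of the closed-loop system. By Proposition \ref{prop:wp}, it is the only one that switches at that first time.

Now let $y$ be any solution, and put $\tau=\inf\{t\ge0:V(y(t))<\rho\}\in[0,\infty]$. The function $V(y(\cdot))$ is locally absolutely continuous, so its derivative vanishes almost everywhere on the set $Z=\{t:V(y(t))=\rho\}$. But the inner law is active almost everywhere on $Z$, so this derivative is at most $-2a\rho$ there. Hence $Z$ has measure zero, and $y$ follows the outer law almost everywhere on $[0,\tau)$. Uniqueness for that law and Lemma \ref{lem:outer} give $\tau\le t_0+2T$.

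By \eqref{eq:lyap}, no solution can leave $\{V<\rho\}$. Thus $V(y(t))<\rho$ for all $t>\tau$, which proves (i). By continuity $V(y(\tau))=\min\{\rho,V(y_0)\}$, so \eqref{eq:lyap} also gives
\begin{equation}\label{eq:Vdecay}
V(y(t))\le e^{-2a(t-\tau)}\min\{\rho,V(y_0)\},\qquad t\ge\tau .
\end{equation}

(ii) For $t\ge\tau$, the mean and the source are bounded independently of $y_0$, and $\|f\|\le C\|y\|$. Proposition \ref{prop:apriori}(a) gives $\|y(t)\|_2\le C$ for $t\ge\tau+1$. For these times, \eqref{eq:H2} reduces to $\frac d{dt}\|y\|_2^2\le C\|y\|_2^2$. By Lemma \ref{lem:gronwall} and \eqref{eq:lyap},
\[
\|y(t)\|_2^2\le C\int_{t-1}^t\|y\|_2^2\le CV(y(t-1)),\qquad t\ge\tau+2 .
\]
Together with \eqref{eq:Vdecay} and $\tau\le t_0+2T$, this proves (ii).

(iii) Let $\|y_0\|_{H^2}\le R$. By (ii), it suffices to prove $\|y(t)\|_2\le C_R\|y_0\|_2$ on $I=[0,t_0+T_*]$, an interval whose length is bounded in terms of $R$. On $I$ the mean is bounded in terms of $R$, so $\|y(t)\|_2\le C_R$ by Proposition \ref{prop:apriori}(b). If $V(y_0)\ge\rho$, then $\|y_0\|_2^2\ge\rho/(1+\|\bP\|)$, and we are done. If $V(y_0)<\rho$, then $\tau=0$, and \eqref{eq:H2} gives $\frac d{dt}\|y\|_2^2\le C_R\|y\|_2^2$ on $I$. Gronwall's inequality completes the proof.
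\end{proof}

\section{Hinged boundary conditions}\label{sec:hinged}

In this section, the boundary conditions in \eqref{eq:CH} are replaced by $y=\Delta y=0$, and $\Lambda$ is the Dirichlet operator. We assume $n\ge1$. The mass can no longer be stored, so we obtain the contraction from a large constant control. Instead of \eqref{eq:beta}, we use the following choice of $\alpha_k$ and $b$.

\begin{assumption}\label{ass2}
There are $\alpha_1,\dots,\alpha_m\in[-1,1]$ such that, with $b=\sum_k\alpha_kb_k$, the function $g=\Lambda^{-1}b$ is nonzero almost everywhere.
\end{assumption}

By the strong maximum principle, this holds if some $b_k$ is nonnegative and nonzero, for example the indicator function of a set of positive measure.

\begin{theorem}\label{th:hinged}
In the hinged case, let $d\le3$ and $\lambda,\nu>0$, and let Assumptions \ref{ass} and \ref{ass2} hold. There is $\ell_*>0$ such that, for every $\ell\ge\ell_*$, the conclusions of Theorem \ref{th:main} hold with $t_0=0$ and with the outer law $u_k=\alpha_kr(t)$.
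\end{theorem}

\begin{proof}
For $\xi\ge1$, let $Y_\xi$ be a minimizer over $H_0^1(\Omega)$ of
\[
\frac12\|\nabla Y\|^2-\frac\lambda2\|Y\|^2+\frac\nu4\int_\Omega Y^4-\xi\langle g,Y\rangle .
\]
Then $\Lambda Y_\xi-\lambda Y_\xi+\nu Y_\xi^3=\xi g$. Since $H^1\subset L^6$, this gives $Y_\xi\in X^2$, and then $Y_\xi\in X^4$. So $Y_\xi$ is a steady state of \eqref{eq:f} with $f=\xi b$. We claim that, for large $\xi$,
\begin{equation}\label{eq:coercive}
\|\nabla w\|^2+\frac{3\nu}4\int_\Omega Y_\xi^2w^2\ge(\lambda+1)\|w\|^2,\qquad w\in H_0^1(\Omega).
\end{equation}

Let $J(Z)=\int_\Omega(\frac\nu4Z^4-gZ)$ and $Z_\infty=(g/\nu)^{1/3}$. Expanding the fourth power gives
\[
J(Z)-J(Z_\infty)\ge\frac\nu{12}\|Z-Z_\infty\|_{L^4}^4 .
\]
The function $Z_\xi=\xi^{-1/3}Y_\xi$ minimizes $J(Z)+\frac12\xi^{-2/3}(\|\nabla Z\|^2-\lambda\|Z\|^2)$ over $H_0^1$. Comparison with $0$ shows that $Z_\xi$ is bounded in $L^4$. Comparison with any fixed $Z\in H^1_0$ then gives $\limsup_{\xi\to\infty} J(Z_\xi)\le J(Z)$. As $H_0^1$ is dense in $L^4$, it follows that $Z_\xi\to Z_\infty$ in $L^4$.

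Suppose that \eqref{eq:coercive} fails for some $\xi_i\to\infty$ and $w_i$ with $\|w_i\|=1$. Then $(w_i)$ is bounded in $H_0^1$ and $\int_\Omega Z_{\xi_i}^2w_i^2\to0$. Along a subsequence, $w_i\to w$ in $L^2$, and both $w_i$ and $Z_{\xi_i}$ converge almost everywhere. Fatou's lemma gives $Z_\infty w=0$. This contradicts $\|w\|=1$ and Assumption \ref{ass2}, and proves the claim.

Fix $\xi=\ell_*$ for which \eqref{eq:coercive} holds. For $s\ge1$, let $\Phi_s^\theta(y_0)=y(s)$, where $y$ solves \eqref{eq:f} with $f=\theta\ell_*b$. By Proposition \ref{prop:apriori}(a), all these maps send $X^2$ into a fixed closed ball $\cB$ of $X^2$ centered at $0$. Continuity and oddness follow as in Theorem \ref{th:steer}. For $\theta=1$, test the equation of $w=y-Y_{\ell_*}$ with $\Lambda^{-1}w$. By \eqref{eq:cubic} and \eqref{eq:coercive},
\[
\frac12\frac d{dt}|w|_*^2\le-\|w\|^2\le-\mu_*|w|_*^2 .
\]
Hence, by \eqref{eq:interp}, the $L^2$ diameter of $\Phi_s^1(\cB)$ tends to $0$ as $s\to\infty$.

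Let $\ell\ge\ell_*$, and take $\bP$ and $\rho$ from Lemma \ref{lem:local}. Lemma \ref{lem:BU}, after an initial step $\Phi_1^0$, gives a piecewise constant $v:[0,T)\to[-\ell_*,\ell_*]$ such that the source $bv$ sends all of $X^2$ into $\{V<\rho\}$ at time $T$. Its periodic extension $r$ satisfies the conclusion of Lemma \ref{lem:outer} with $t_0=0$. The proof of Theorem \ref{th:main} now applies without change.
\end{proof}

\section{Obstructions to global stabilization}\label{sec:obs}

Throughout this section, $\Omega=(0,L)$ and primes denote derivatives in $x$.

\subsection{Other nonlinearities and boundary conditions}
Let $\lambda_c=4\pi^2/L^2$ in the case \eqref{eq:clamped}, and $\lambda_c=\pi^2/L^2$ in the cases \eqref{eq:hinged} and \eqref{eq:neumann}.

\begin{theorem}\label{th:negative}
Let $\delta\in\R$ and $\nu\ge0$, with $(\delta,\nu)\ne(0,0)$. Consider \eqref{eq:general} with \eqref{eq:clamped}, with \eqref{eq:hinged}, or, if $\delta\ne0$, with \eqref{eq:neumann}. For every $\lambda>\lambda_c$ close enough to $\lambda_c$, the uncontrolled equation has a steady state $\varphi\ne0$ with the following property. For any $b_1,\dots,b_m\in L^2(0,L)$ there is $\ell_0>0$ such that, if $\ell\le\ell_0$, the solution starting at $\varphi$ satisfies
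\[
\|y(t)\|\ge\tfrac12\|\varphi\|,\qquad t\ge0,
\]
for every measurable input $u$.
\end{theorem}

\begin{proof}
Let $D$ be the space of $H^4$ functions that satisfy the boundary conditions. Define the analytic map $G:\R\times D\to L^2(0,L)$ and the operator $\cL_0$ by
\[
G(\lambda,y)=-y''''-\lambda y''-\delta yy'+\nu(y^3)'',\qquad \cL_0=D_yG(\lambda_c,0).
\]
The operator $\cL_0$ is self-adjoint and nonpositive, with compact resolvent. Let $e$ be the positive multiple of $1-\cos(2\pi x/L)$, $\sin(\pi x/L)$ or $\cos(\pi x/L)$ with $\|e\|=1$, in the three cases respectively. The kernel of $\cL_0$ is spanned by $e$ in the first two cases, and by $1$ and $e$ in the third. In the clamped case, the sign and the kernel are obtained from Wirtinger's inequality for $y'$, which is periodic and has zero mean.

In the Neumann case we first restrict $G$ to the functions that are odd about $L/2$. This class is preserved by $G$, and the kernel in it is spanned by $e$.

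\emph{Step 1: a branch of steady states.} We have $\langle-e'',e\rangle=\|e'\|^2\ne0$. By the theorem on bifurcation from a simple eigenvalue \cite{CR1}, there is a smooth curve of zeros of $G$,
\[
\lambda(s)=\lambda_c+\lambda_1s+\lambda_2s^2+O(s^3),\qquad \varphi_s=se+s^2\chi+O(s^3),\qquad \chi\perp e .
\]
The terms of order $s^2$ give $\cL_0\chi=\lambda_1e''+\delta ee'$. Testing with $e$, we find
\begin{equation}\label{eq:lambda1}
\lambda_1\|e'\|^2=\frac\delta3\big(e(L)^3-e(0)^3\big).
\end{equation}
In the Neumann case the right-hand side is $-\frac23\delta e(0)^3\ne0$, and we take $s$ with $\delta s<0$. In the other two cases $\lambda_1=0$ and $\cL_0\chi=\delta ee'$. The terms of order $s^3$, tested with $e$, then give
\[
\lambda_2\|e'\|^2=-\langle\cL_0\chi,\chi\rangle+3\nu\int_0^Le^2(e')^2>0 .
\]
Indeed, either $\nu>0$, or $\delta\ne0$ and $\chi$ is a nonzero function orthogonal to the kernel. In all cases, for small $s\ne0$ of the chosen sign, we have $\lambda(s)>\lambda_c$ and $s\dot\lambda(s)>0$, where the dot denotes $d/ds$.

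\emph{Step 2: linear stability.} The operator $\cL_s=D_yG(\lambda(s),\varphi_s)$ satisfies $\|(\cL_s-\cL_0)w\|\le C|s|\|w\|_{H^2}$. By perturbation theory \cite{Kato}, for small $s$ it generates an analytic semigroup on $L^2(0,L)$. Apart from the eigenvalues issued from $0$, its spectrum has real part bounded above by a negative constant.

Let $\kappa(s)$ be the real eigenvalue issued from the eigenfunction $e$, and let $\psi_s\to e$ be a corresponding eigenfunction of the adjoint. We follow \cite{CR2}. Differentiating $G(\lambda(s),\varphi_s)=0$ gives $\cL_s\dot\varphi_s=\dot\lambda(s)\varphi_s''$. Testing with $\psi_s$ yields
\[
\kappa(s)=-s\dot\lambda(s)\big(\|e'\|^2+o(1)\big)<0 .
\]
In the Neumann case, $\cL_s$ also preserves the functions that are even about $L/2$. On them it has one simple eigenvalue $\kappa_0(s)$ near $0$. We test the identity $\cL_s1=-\delta se'+O(s^2)$ with an adjoint eigenfunction that tends to $1$, and obtain
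\[
\kappa_0(s)=\frac{2e(0)}L\,\delta s+o(s)<0 .
\]
Fix such a small $s$, and put $\lambda=\lambda(s)$ and $\varphi=\varphi_s$. These values of $\lambda$ cover an interval to the right of $\lambda_c$. The semigroup is analytic and exponentially stable, so interpolation between $L^2$ and $D$ gives $\|\exp(t\cL_s)\|_{L^2\to H^2}\le Ct^{-1/2}\exp(-\omega t)$ for some $\omega>0$.

\emph{Step 3: small controls.} The function $w=y-\varphi$ satisfies $w(0)=0$ and
\[
\partial_tw=\cL_sw-\delta ww'+\nu(3\varphi w^2+w^3)''+f,\qquad \|f\|\le\ell\sum_k\|b_k\| .
\]
Let $W(t)=\sup_{[0,t]}\|w\|_{H^2}$. Duhamel's formula gives $W(t)\le C(W(t)^2+\ell)$ as long as $W(t)\le1$, with $C$ independent of $t$, $\ell$ and $u$. If $\ell$ is small, continuity gives $W(t)\le2C\ell\le\|\varphi\|/2$ throughout the interval of existence. The solution is therefore global and satisfies the claimed bound.
\end{proof}

\subsection{Continuous stationary feedback}
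We return to the Neumann CH equation. Topological obstructions to continuous feedback go back to Sontag and Sussmann \cite{SS}. Here the obstruction comes from the monotone steady states, which have been studied in detail, for instance in \cite{GN}. We give a direct construction of the curve that we need.

\begin{proposition}\label{prop:static}
Let $\Omega=(0,L)$, $m=1$, $\nu>0$ and $\lambda>\pi^2/L^2$. Let $k:X^2\to\R$ be continuous, and suppose that $k(c)k(-c)\le0$ for some constant function $c>0$. Then \eqref{eq:CH} with $u=k(y)$ has a nonzero steady state. In particular, this holds if $k$ is odd, or if $k(y)=\bK z$ near the origin.
\end{proposition}

\begin{proof}
For $(p,q)\in\R^2$ define
\[
Q(\vartheta;p,q)=\nu p^2+\frac\nu2q^2+\frac\nu2(2p+q\cos\vartheta)^2,\qquad
\mathcal T(p,q)=\int_0^\pi\frac{d\vartheta}{\sqrt{\lambda-Q(\vartheta;p,q)}} .
\]
The function $\mathcal T$ is continuous on the bounded open set $\{\max_\vartheta Q<\lambda\}$. Along each ray from the origin, it increases strictly from $\pi/\sqrt\lambda<L$. It tends to $+\infty$ at the boundary, because there the smooth, even, periodic function $\lambda-Q\ge0$ has a zero of order at least two in $[0,\pi]$. Each ray thus contains exactly one point where $\mathcal T=L$. By strict monotonicity, this point depends continuously on the ray. So $\{\mathcal T=L\}$ is a closed curve around the origin.

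For $(p,q)$ on this curve, let $\vartheta(x)$ solve $\vartheta'=\sqrt{\lambda-Q(\vartheta;p,q)}$ with $\vartheta(0)=0$. Then $\vartheta(L)=\pi$. The function $y=p+q\cos\vartheta$ is not identically zero, satisfies $y'(0)=y'(L)=0$, and
\[
(y')^2=\big(q^2-(y-p)^2\big)\Big(\lambda-\nu p^2-\frac\nu2q^2-\frac\nu2(y+p)^2\Big)=\frac\nu2y^4-\lambda y^2+c_1y+c_2
\]
for some constants $c_1,c_2$. If $q\ne0$, then $y'\ne0$ in $(0,L)$, and differentiation gives $y''=\nu y^3-\lambda y+c_1/2$. Hence $y'''=(3\nu y^2-\lambda)y'$ vanishes at both ends, and $y$ is a steady state of the uncontrolled equation. The two points with $q=0$ give a positive and a negative constant, which are steady states as well.

These functions depend continuously on $(p,q)$ in $X^2$. Together with all nonzero constants, they form a connected set of nonzero steady states that contains $c$ and $-c$. The function $k$ vanishes at some point of this set, and that point is a steady state of the closed-loop system.
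\end{proof}

\section{Conclusions and perspectives}\label{sec:concl}

For the Neumann CH equation, the finite-dimensional condition that gives local stabilization in \cite{GLP} also gives global stabilization, however small the saturation level. The price is a feedback that depends on time, is discontinuous, and needs the $L^2$ norm of the state to decide when to switch. The signal $r$ comes from a topological argument, and we have no useful estimate of $T_*$ as $\ell\to0$.

Several questions remain open. We do not know whether a continuous time-periodic feedback can give the same result. For the KS equation, Theorem \ref{th:negative} rules out small saturation levels near the first instability, but we do not know whether Assumption \ref{ass} suffices for large ones. Our method does not apply there, since the nonlinearity is not odd. Finally, we have not treated boundary controls. A saturated mass flux through the boundary is a natural candidate for Lemma \ref{lem:BU}.

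\appendix
\section{Proof of the a priori estimates}\label{app}

We prove Proposition \ref{prop:apriori}. In Steps 1--3 and 5, constants may depend on $R$, but not on $T$ or on the initial state.

\emph{Step 1.} Let $w=y-\bar y$ and $\psi=|w|_*^2$. Testing \eqref{eq:f} with $\Lambda^{-1}w$ gives
\[
\frac12\psi'+\|\nabla y\|^2+\nu\int_\Omega y^3w=\lambda\|w\|^2+\langle f,\Lambda^{-1}w\rangle .
\]
Since $|\bar y|\le R$, we have $\int_\Omega y^3w\ge\frac12\int_\Omega y^4-C$. The right-hand side is at most $\frac\nu4\int_\Omega y^4+C$. Introduce the energy
\[
E=\frac12\|\nabla y\|^2+\frac\nu4\int_\Omega\Big(y^2-\frac\lambda\nu\Big)^2 ,
\]
which satisfies $\|y\|_1^2\le C(1+E)$. Using also $\psi^2\le C\|y\|^4\le C\int_\Omega y^4$, we obtain
\begin{equation}\label{eq:A1}
\psi'+2E\le C,\qquad \psi'\le C-c\psi^2
\end{equation}
with $c>0$. By comparison, the second inequality gives $\psi(t)\le\sqrt{C/c}+1/(ct)$.

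\emph{Step 2.} The chemical potential $p=\Lambda y-\lambda y+\nu y^3$ belongs to $L^2(0,T;X^2)$, and
\[
E'=\langle p,\partial_ty\rangle=-\|\nabla p\|^2+\langle f,p\rangle .
\]
Poincar\'e's inequality gives $\|p\|\le C(\|\nabla p\|+|\bar p|)$. In the Neumann case, $\bar p$ is the mean of $\nu y^3-\lambda y$, so $|\bar p|\le C(1+E)$. In the hinged case $\bar p=0$. Therefore
\begin{equation}\label{eq:A2}
E'\le C(1+E).
\end{equation}

\emph{Step 3.} We test \eqref{eq:f} with $y$ and use $\langle\Lambda(y^3),y\rangle=3\int_\Omega y^2|\nabla y|^2\ge0$. This gives
\begin{equation}\label{eq:A3}
\frac d{dt}\|y\|^2+\|y\|_2^2\le C(1+\|y\|_1^2).
\end{equation}

\emph{Step 4.} Write the equation as
\[
\partial_ty+(1+\Lambda)^2y=(\lambda+2)\Lambda y+y-\nu\Lambda(y^3)+f .
\]
Testing with $(1+\Lambda)^2y$ and using Young's inequality gives
\[
\frac d{dt}\|y\|_2^2+\|y\|_4^2\le C\big(\|y\|_2^2+\|\Lambda(y^3)\|^2+\|f\|^2\big),
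\]
with $C$ independent of $R$. By \eqref{eq:agmon}, $\|\Lambda(y^3)\|^2\le C\|y\|_1^2\|y\|_2^4$. This proves \eqref{eq:H2}.

\emph{Step 5.} All times below lie in $[0,T]$. By Step 1, $\psi(t)\le C$ and $\int_t^{t+1/4}E\le C$ for $t\ge1/4$. By \eqref{eq:A2} and Lemma \ref{lem:gronwall}, $E(t)$ and $\|y(t)\|_1$ are bounded for $t\ge1/2$. Then \eqref{eq:A3} gives $\int_t^{t+1/4}\|y\|_2^2\le C$ for $t\ge1/2$. Lemma \ref{lem:gronwall}, applied to \eqref{eq:H2} with $g_1=C(1+\|y\|_1^2\|y\|_2^2)$, bounds $\|y(t)\|_2$ for $t\ge3/4$. This proves (a).

For (b) it remains to consider $t\le1$. If $\|y(0)\|_2\le R$, then \eqref{eq:A2} bounds $\|y\|_1$ on this interval, and \eqref{eq:A3} bounds the integral of $\|y\|_2^2$. The usual Gronwall inequality, applied to \eqref{eq:H2}, bounds $\|y\|_2$. \qed

\begin{thebibliography}{99}

\bibitem{AFR} B. Azmi, M. Fritz and S. S. Rodrigues, \emph{Stabilization to trajectories of nonisothermal Cahn--Hilliard equations}, arXiv:2411.04018.

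\bibitem{AKR} B. Azmi, K. Kunisch and S. S. Rodrigues, \emph{Saturated feedback stabilizability to trajectories for the Schl\"ogl parabolic equation}, IEEE Trans. Automat. Control 68 (2023); arXiv:2111.01329.

\bibitem{BCGM} V. Barbu, P. Colli, G. Gilardi and G. Marinoschi, \emph{Feedback stabilization of the Cahn--Hilliard type system for phase separation}, J. Differential Equations 262 (2017).

\bibitem{Borsuk} K. Borsuk, \emph{Drei S\"atze \"uber die $n$-dimensionale euklidische Sph\"are}, Fund. Math. 20 (1933).

\bibitem{Bru} P. Brunovsk\'y, \emph{Local controllability of odd systems}, Banach Center Publ. 1 (1976).

\bibitem{CH} J. W. Cahn and J. E. Hilliard, \emph{Free energy of a nonuniform system. I. Interfacial free energy}, J. Chem. Phys. 28 (1958).

\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}, American Mathematical Society, 2007.

\bibitem{CR1} M. G. Crandall and P. H. Rabinowitz, \emph{Bifurcation from simple eigenvalues}, J. Funct. Anal. 8 (1971).

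\bibitem{CR2} M. G. Crandall and P. H. Rabinowitz, \emph{Bifurcation, perturbation of simple eigenvalues and linearized stability}, Arch. Rational Mech. Anal. 52 (1973).

\bibitem{GN} M. Grinfeld and A. Novick-Cohen, \emph{Counting stationary solutions of the Cahn--Hilliard equation by transversality arguments}, Proc. Roy. Soc. Edinburgh Sect. A 125 (1995).

\bibitem{G} P. Guzm\'an, \emph{Local exact controllability to the trajectories of the Cahn--Hilliard equation}, Appl. Math. Optim. 82 (2020).

\bibitem{GLP} P. Guzm\'an, F. Labra and H. Parada, \emph{Feedback stabilization of some fourth-order nonlinear parabolic equations with saturated controls}, arXiv:2512.05606.

\bibitem{HMT} V. Hern\'andez-Santamar\'ia, S. Majumdar and L. de Teresa, \emph{Global controllability of the Cahn--Hilliard equation}, arXiv:2512.12562.

\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

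\bibitem{MPW} A. Mironchenko, C. Prieur and F. Wirth, \emph{Local stabilization of an unstable parabolic equation via saturated controls}, IEEE Trans. Automat. Control 66 (2021); arXiv:1907.11473.

\bibitem{Prieur} C. Prieur, \emph{Uniting local and global controllers with robustness to vanishing noise}, Math. Control Signals Systems 14 (2001).

\bibitem{RS} S. S. Rodrigues and D. A. Seifu, \emph{Feedback semiglobal stabilization to trajectories for the Kuramoto--Sivashinsky equation}, arXiv:2205.13967.

\bibitem{SS} E. D. Sontag and H. J. Sussmann, \emph{Remarks on continuous feedback}, Proc. 19th IEEE Conference on Decision and Control, 1980.

\bibitem{Temam} R. Temam, \emph{Infinite-Dimensional Dynamical Systems in Mechanics and Physics}, 2nd ed., Springer, 1997.

\end{thebibliography}

\end{document}
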